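# NEST: Optimal selection among arbitrary nested bandit models, for every context distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed contextual bandits in which the mean reward of an arm is a bias plus an unknown function of that arm's context. The function is either zero or belongs to one of several nested finite classes with no other structure. Diverse contexts are known to make the choice between a multi-armed and a linear model free, whereas unfavorable contexts rule out free selection among general classes. We find the price of selection among general classes under every context distribution without atoms or repeated contexts. The price is given by two explicit moduli of the distribution, and one algorithm attains it without knowing the distribution. Our lower bounds match up to factors depending on the numbers of arms and classes, apart from one logarithmic factor in the price of logarithmic multi-armed regret. With two arms whose contexts are i.i.d., model selection is free up to logarithms. With three or more arms, no distribution of this kind makes it free. When the distribution is known, the same trade-off between classes holds for arbitrary policies and adversarial rewards.

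## 1 Introduction

A *contextual bandit* learner repeatedly observes side information, pulls one of $K$ arms, and sees the reward of that arm alone. Before it starts, one must decide how rewards may depend on the side information. If the chosen class of reward functions has log-cardinality $D$ and contains the truth, regret of order $\sqrt{KnD}$ over $n$ rounds is attainable [FR20]. If the side information is irrelevant, regret of order $\log n$ is attainable [ACF02]. We would like to obtain whichever guarantee applies without deciding in advance.

Chatterji, Muthukumar and Bartlett [CMB20] studied rewards of the form
$$g_{i,t}=\mu_i+f(\alpha_{i,t})+\text{noise},$$
where $\alpha_{i,t}$ is the context of arm $i$ in round $t$. Their algorithm, OSOM, is optimal both when $f=0$ and when $f$ is linear, provided the contexts are diverse. They asked whether linearity is essential, and what happens when the model is misspecified or the rewards are not stochastic.

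Marinov and Zimmert [MZ21] later showed that, for general classes, regret $B$ on a small class can force regret $nD/B$ on a class of log-cardinality $D$. In their construction the safe arm reveals nothing about the others. This leaves open what diversity can do for general classes. It is not even clear what diversity should mean, since covariance conditions are tied to linear models. We therefore ask:

*For a given context distribution, which regret guarantees can hold simultaneously for the multi-armed model and for arbitrary nested models, and can one algorithm attain them without knowing the distribution?*

### 1.1 Our contributions

We answer this question using two moduli of the context distribution, $\omega$ and $\omega_s$. Allowing regret $B$ on the smallest class leads to regret of order
$$B+\frac{nD}{B}\,\omega\!\left(\frac{B^2}{nD}\right)$$
on a class of log-cardinality $D\le B$. For $D>B$ the regret is of order $n\,\omega(D/n)$. Requiring logarithmic regret on multi-armed instances adds $n\,\omega_s(D/n)$.

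Our algorithm, NEST, attains these rates without knowing the distribution or its moduli (Theorem 3). For every regular distribution, as defined in Section 2.1, there are classes on which no algorithm does substantially better (Theorem 4). If the distribution is known, the trade-off between classes requires neither realizability nor stochastic rewards (Theorem 5).

As an example, suppose the smallest class has complexity $D_1$ and must keep its own rate $B=\sqrt{nD_1}$. For $D_1\le D\le B$, the optimal regret on the larger class is $\sqrt{nD}$ times the following factor.

| Contexts | Price of model selection |
|---|---|
| i.i.d. across $K=2$ arms | $\sqrt{\log(eD/D_1)}$ |
| i.i.d. across $K\ge3$ arms | $(D/D_1)^{1/2-1/K}$ |
| mutually singular across arms | $(D/D_1)^{1/2}$ |

The last row is the rate of [MZ21]. No regular distribution improves on the i.i.d. rows. These results are statistical: unlike OSOM, our algorithms enumerate their classes.

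### 1.2 Related work

Selection among linear models is studied in [CMB20, FKL19, MK22], and the last of these papers leaves nonlinear classes as an open direction. The general problem was posed in [FKL20]. Corralling [ALNS17] applies to general classes, but its guarantees do not improve with diversity.

The closest result to ours is the worst-case Pareto frontier of [MZ21]. In stochastic environments their tight lower bound covers proper algorithms, and they give a weaker impossibility result for all algorithms. We borrow their idea of a class in which detecting a signal is as hard as identifying it. Our bound covers all algorithms and each regular context distribution.

Positive results for general classes have assumed that the classes are separated [GSR21], or that they grow gradually with diminishing returns [KPA24]. We assume neither. Diversity is also central to analyses of the greedy algorithm for linear rewards [KMR+18, BBK21], and [SXZ25] characterizes the asymptotic success of that algorithm for finite reward structures.

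NEST keeps the test-then-switch outline of OSOM, with a test in the spirit of universal inference [WRB20]. Its exploration rule draws on regression-based reductions [FR20], variance-based information-directed sampling [RV18], optimistically tilted posteriors [Zha22], and multiplicative weights for allocation under an unknown distribution [DJSW11]. Our moduli are relatives of the constrained decision-estimation coefficient [FGH23]. The adversarial algorithm uses multiple learning rates [GSE14], implicit exploration [KNVM14], and propensities averaged over contexts, as in cross-learning [SZ23].

## 2 Problem statement

**Notation and definitions.** We assume $K\ge2$ and $n\ge8$, so that $\log n\ge2$. The letters $c$ and $C$ denote positive universal constants that may change between lines. All functions are measurable, and ties are broken by a fixed rule. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds, and $x_+=\max\{x,0\}$.

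### 2.1 Setup

Contexts lie in a standard Borel space $\mathcal Z$. In round $t$ the learner sees $\alpha_t=(\alpha_{1,t},\dots,\alpha_{K,t})\sim\nu$, chooses an arm $A_t$, and observes $g_t:=g_{A_t,t}$. We put $Z_t:=\alpha_{A_t,t}$. Rewards lie in $[-1,1]$, the pairs of context and reward vectors are i.i.d. over rounds, and
$$r_{i,t}:=\mathbb E[g_{i,t}\mid\alpha_t]=\mu_i^*+f^*(\alpha_{i,t}),\qquad |\mu^*_i|\le\tfrac12,\quad |f^*|\le\tfrac12. \tag{1}$$
The regret is $R_n:=\mathbb E\sum_{t\le n}(\max_i r_{i,t}-r_{A_t,t})$. The usual formulation with a single context $x$ is the special case $\alpha_i=(x,i)$.

**Simple Model:** Here $f^*=0$. The gaps are $\Delta_i:=\max_j\mu_j^*-\mu_i^*$.

**Complex Models:** We are given finite classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$ of functions $\mathcal Z\to[-\frac12,\frac12]$. Under model $m$ we have $f^*\in\mathcal F_m$, and the biases are arbitrary and unknown. The complexity of model $m$ is
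$$D_m:=\log(M|\mathcal F_m|)+K\log^2n .$$

Let $\alpha\sim\nu$, let $P_i$ be the law of $\alpha_i$, and let $\lambda:=\sum_iP_i$. We call $\nu$ *regular* if no $P_i$ has an atom and $\alpha_1,\dots,\alpha_K$ are almost surely distinct. Only the lower bounds need regularity.

### 2.2 Measuring diversity

With suprema taken over $h:\mathcal Z\to[0,1]$, define
$$
\begin{aligned}
\omega(\epsilon)&:=\sup\Big\{\mathbb E\max_ih(\alpha_i)\ :\ \mathbb E\min_ih(\alpha_i)^2\le\epsilon\Big\},\\
\omega_s(\epsilon)&:=\sup\Big\{\mathbb E\max_ih(\alpha_i)\ :\ \min_i\mathbb E\,h(\alpha_i)^2\le\epsilon\Big\}.
\end{aligned}\tag{2}
$$
Think of $h$ as the error of a reward estimate. The objective measures how much this error can cost. The first constraint bounds the squared error that every learner encounters, whatever it plays. The second does the same for learners that ignore the contexts. Small moduli thus correspond to diverse contexts. Clearly $\min\{1,\sqrt\epsilon\}\le\omega_s(\epsilon)\le\omega(\epsilon)\le1$.

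For $b\in(0,1]$, let $\omega(\epsilon,b)$ be the first supremum restricted to $h\le b$. Rescaling shows that $\omega(\epsilon,b)=b\,\omega(\epsilon/b^2)$. Define
$$\Psi(B,D):=n\,\omega(D/n,\,b),\qquad b=\min\{1,D/B\}. \tag{3}$$
Dividing $h$ by a constant shows that
$$\omega(x)\le\omega(\epsilon)\max\{1,\sqrt{x/\epsilon}\}, \tag{4}$$
and likewise for $\omega_s$ and $\omega(\cdot,b)$. It also shows that multiplying $B$ or $D$ by a constant changes $\Psi$ by at most that factor. Constant functions $h$ give the lower bound in
$$\min\{nb,\sqrt{nD}\}\le\Psi(B,D)\le\min\{nD/B,\ n\,\omega(D/n)\}. \tag{5}$$
In particular, $B+\Psi(B,D)\ge\min\{n,\sqrt{nD}\}$, and $\Psi(B,D)\ge D$ when $B,D\le n$.

**Proposition 1.** *For $\epsilon\in(0,1]$, let $\phi_2(\epsilon)=\sqrt{\epsilon\log(e/\epsilon)}$, and let $\phi_K(\epsilon)=\epsilon^{1/K}$ for $K\ge3$.*

*(a) Every regular $\nu$ has $\omega\ge\phi_K/2$.*

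*(b) If $\alpha_1,\dots,\alpha_K$ are i.i.d., or i.i.d. given some latent variable, then $\omega\le2K\phi_K$.*

*(c) If $P_j\ll P_i$ and $\int(dP_j/dP_i)^2dP_i\le\chi$ for all $i,j$, then $\omega_s(\epsilon)\le K\sqrt{\chi\epsilon}$.*

*(d) If two of the $P_i$ are mutually singular, then $\omega_s=\omega=1$.*

The proof is in Appendix A.

## 3 Construction of Estimates

Let $\mathcal G:=\{-\frac12+\frac kn:0\le k\le n\}^K$. Define a prior $\rho$ on pairs $(\mu,f)$ by drawing $\mu$ uniformly from $\mathcal G$, and independently drawing $m$ uniformly from $[M]$ and then $f$ uniformly from $\mathcal F_m$. Put
$$\rho_t(\mu,f)\ \propto\ \rho(\mu,f)\exp\Big(-\frac18\sum_{s<t}\big(\mu_{A_s}+f(Z_s)-g_s\big)^2\Big).$$
We use three estimates:

- $\hat r_{i,t}$ is the mean of $\mu_i+f(\alpha_{i,t})$ under $\rho_t$.
- $\hat f_t^{\mu}$ is the mean of $f$ under $\rho_t$ conditioned on $\mu$.
- $\hat\mu_{i,t}$ is the mean of $\mu_i$ when the same construction is carried out with $f$ fixed to $0$.

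Let $\mu^\circ\in\mathcal G$ satisfy $\|\mu^\circ-\mu^*\|_\infty\le1/(2n)$.

**Lemma 2.** *Let $f^*\in\mathcal F_m$. However the arms are chosen, every stopping time $\tau\le n$ satisfies*
$$\mathbb E\sum_{t\le\tau}(\hat r_{A_t,t}-r_{A_t,t})^2\le9D_m,\qquad \mathbb E\sum_{t\le\tau}\big(\hat f_t^{\mu^\circ}(Z_t)-f^*(Z_t)\big)^2\le9D_m .$$

This lemma is also proved in Appendix A.

## 4 Algorithm and main results

**Algorithm 1: NEST.** The inputs are $n$, the classes, and a budget $B>0$.

*Stage 1.* Play UCB, ignoring the contexts, and update the estimates. After each round $t$, check the condition
$$S_t:=\sum_{s\le t}\Big[(\hat\mu_{A_s,s}-g_s)^2-(\hat r_{A_s,s}-g_s)^2\Big]\le10K\log n. \tag{6}$$
The first time it fails, discard the data and start Stage 2.

*Stage 2.* In each round, do the following.

1. Let $i_t\in\arg\max_i\hat r_{i,t}$. Define the scaled gaps $\gamma_{i,t}:=(\hat r_{i_t,t}-\hat r_{i,t})/3$.
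2. For each $m\in[M]$, Scout $m$ (Algorithm 2) nominates an arm $a_{m,t}$.
3. A copy of EXP4 nominates an arm $a_{0,t}$. One of its experts recommends $i_t$. For each $\mu\in\mathcal G$, another recommends
$$j_t^\mu\in\arg\max_i\big\{\mu_i+\hat f_t^\mu(\alpha_{i,t})-\hat r_{i,t}-2\gamma_{i,t}\big\}. \tag{7}$$
4. Toss an independent fair coin $\xi_t\in\{0,1\}$. If $\xi_t=1$, play $a_{0,t}$. Otherwise play a uniformly random element of the set $\{i_t,a_{1,t},\dots,a_{M,t}\}$.
5. Update the estimates. Update EXP4, taking the payoff of arm $i$ to be $\xi_t(g_{i,t}-\hat r_{i,t}-\gamma_{i,t})$. This payoff is always known for $i=a_{0,t}$.

**Algorithm 2: Scout $m$.** Let $\Theta_m:=\mathcal G\times\mathcal F_m$. Start with rate $\eta=\frac12$, counter $Q=0$, and weights $W_\theta=1/|\Theta_m|$ for $\theta\in\Theta_m$. In each round of Stage 2, do the following.

1. For $\theta=(\mu,f)$, put
$$h_{\theta,t}:=|f-\hat f_t^\mu|,\qquad u_{\theta,t}:=\max_i\{h_{\theta,t}(\alpha_{i,t})-\gamma_{i,t}\},\qquad q_\theta:=\frac{W_\theta}{1+\sum_{\theta'}W_{\theta'}} .$$
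2. With $V_t:=\sum_\theta q_\theta h_{\theta,t}^2$, nominate
$$a_{m,t}\in\arg\max_i\Big\{V_t(\alpha_{i,t})-\frac{D_m}{B}\gamma_{i,t}\Big\}. \tag{8}$$
3. Put $v_t:=V_t(\alpha_{a_{m,t},t})$ and $u_t:=\sum_\theta q_\theta u_{\theta,t}$. Whether or not the nominee is played, update
$$W_\theta\leftarrow W_\theta\exp\big(\eta u_{\theta,t}-h_{\theta,t}(\alpha_{a_{m,t},t})^2\big),\qquad Q\leftarrow Q+2\eta u_t-\frac{v_t}4-\frac{D_m}n .$$
4. If $Q>\log n$, end the current *phase*: halve $\eta$ and reset $Q$ and the weights.

Since $\gamma_{i_t,t}=0$, the quantities $u_{\theta,t}$, $u_t$ and $v_t$ all lie in $[0,1]$.

The number $u_{\theta,t}$ measures how much the estimation error could cost if $\theta$ were true. A hypothesis gains weight when this cost is high, and loses weight when the nominated arm tests it. Hypotheses that ordinary play already tests therefore fade, and rule (8) spends the budget on the others. This is how the algorithm benefits from diversity without estimating $\nu$. The counter tunes $\eta$ to the unknown modulus, and EXP4 handles the unknown biases.

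**Theorem 3.** *For every $\nu$ and every $B>0$, NEST has the following guarantees.*

*(a) Under the Simple Model, its regret exceeds that of UCB by at most $2$. In particular,*
$$R_n\le C\sum_{i:\Delta_i>0}\frac{\log n}{\Delta_i}.$$

*(b) Under Complex Model $m$, for each $m\in[M]$,*
$$R_n\le CK^2\big(MB+\Psi(B,D_m)\big)+8n\,\omega_s(D_m/n).$$
*If Stage 1 is skipped, (b) holds without its last term.*

The next theorem shows that both distribution-dependent terms are necessary.

**Theorem 4.** *There is a universal constant $C_0$ such that the following hold for every regular $\nu$ and every $D\in[C_0\log(Kn),\,n]$, even for algorithms that know $\nu$.*

*(a) There is a class $\mathcal F$ with $|\mathcal F|\le e^D$ and the following property. Suppose an algorithm has $R_n\le L\sum_{i:\Delta_i>0}1/\Delta_i$ on all simple instances, where $L\le D/(64K)$. Then on some instance with $f^*\in\mathcal F$,*
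$$R_n\ge c\,n\,\omega_s(D/n)/\log n .$$

*(b) For each $B\in(0,n]$ there are a class $\mathcal F$ with $|\mathcal F|\le e^D$ and a function $f_0\in\mathcal F$ with the following property. Take $\mu^*=0$, and suppose an algorithm has $R_n\le B$ whenever $f^*=f_0$. Then on some instance with $f^*\in\mathcal F$,*
$$R_n\ge c\,\Psi(B,D).$$

We draw three consequences, treating $K$ as fixed.

**The Pareto frontier.** Fix $M$ and let $\sqrt{nD_1}\le B\le n$. By (5), Stage 2 has regret $O(B)$ on model 1 and $O(B+\Psi(B,D_m))$ on model $m$. Theorem 4(b) and nesting show that this pair of bounds is optimal up to constants, in the worst case over classes of the given sizes, once $\log|\mathcal F_m|\ge C_0K\log^2n$. Proposition 1 then gives the table in Section 1.1.

**The guarantee of OSOM beyond linear rewards.** Take $M=1$ and $B=\sqrt{nD_1}$. For regular $\nu$, logarithmic simple regret and $\widetilde O(\sqrt{nD_1})$ complex regret are jointly attainable for all finite classes if and only if $\omega_s(\epsilon)=\widetilde O(\sqrt\epsilon)$. For necessity, apply Theorem 4(a) with $n=\lceil\epsilon^{-2}\rceil$ and $D=\epsilon n$.

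By Proposition 1(c), equal marginals suffice, with any dependence between the arms. The covariance conditions of [CMB20] do not suffice. Let two arms have independent contexts in $\mathbb R^d$ with $d\ge2$, one uniform on the unit ball and the other uniform on the sphere of radius $\sqrt{d/(d+2)}$. Both are centered with covariance $I/(d+2)$, yet $\omega_s=1$. Logarithmic simple regret then forces regret $\Omega(n/\log n)$ on some class of log-cardinality $O(\log n)$.

**Two arms versus three.** For contexts that are i.i.d. across arms, NEST with $B=1/M$ has logarithmic simple regret and regret $O(n\phi_K(D_m/n))$ on every model with $D_m\le n$. This is $O(\sqrt{nD_m\log n})$ for $K=2$, and $O(n^{1-1/K}D_m^{1/K})$ for $K\ge3$.

Conversely, suppose a regular $\nu$ admits the guarantee $\widetilde O(n^{1-a}D_m^a)$, with $a>0$, for all hierarchies, as asked in [FKL20]. Apply Theorem 4(b) with $B=D=\widetilde\Theta(n^{1-a})$. Proposition 1(a) gives $a\le1/K$.

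Finally, we drop realizability and stationarity. Before round $t$, an adversary who has seen the past chooses any $f_t:\mathcal Z\to[-1,1]$. Then $\alpha_t\sim\nu$ is drawn independently, and $g_{i,t}\in[-1,1]$ has conditional mean $f_t(\alpha_{i,t})$. A *policy* is any map $\pi:\mathcal Z^K\to[K]$.

**Theorem 5.** *Let $\nu$ be known, let $B>0$, and let $\Pi_1,\dots,\Pi_M$ be finite policy classes with $D_m':=\log(eM|\Pi_m|)$. There is an algorithm such that, for every adversary, every $m$ and every $\pi\in\Pi_m$,*
$$\mathbb E\sum_{t\le n}\big[f_t(\alpha_{\pi(\alpha_t),t})-f_t(Z_t)\big]\le39K\,\Psi(B,D'_m)+6MB .$$

Theorem 4(b), applied to the optimal policies of its reward functions, shows that this trade-off is also optimal for regular $\nu$.

## 5 Analysis

We first show that Condition (6) rarely fails under the simple model. We then bound the regret of each stage under the complex models. Theorems 4 and 5 are proved afterwards. Facts B.1–B.4 are stated in Appendix B.

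### 5.1 Regret under the simple model

**Lemma 6.** *Under the simple model, Condition (6) holds in every round with probability at least $1-1/n$.*

**Proof.** The square loss is $4$-Lipschitz on $[-1,1]$. Fact B.1 with comparator $\mu^\circ$ therefore gives
$$S_t\le8K\log(n+1)+2+\sum_{s\le t}\big[(\mu^*_{A_s}-g_s)^2-(\hat r_{A_s,s}-g_s)^2\big].$$
Put $d_s=\hat r_{A_s,s}-\mu^*_{A_s}$ and $\zeta_s=g_s-\mu^*_{A_s}$. The last sum equals $2\sum_s(d_s\zeta_s-d_s^2/2)$. By Hoeffding's lemma, $\exp\sum_{s\le t}(d_s\zeta_s-d_s^2/2)$ is a supermartingale. By Ville's inequality, it stays below $n$ with probability at least $1-1/n$. On that event,
$$S_t\le8K\log(n+1)+2+2\log n\le10K\log n.\qquad\blacksquare$$

**Proof of Part (a) of Theorem 3.** NEST agrees with UCB except on an event of probability at most $1/n$. On that event its regret is at most $2n$. Now apply Fact B.3. $\blacksquare$

### 5.2 Regret under the complex models

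Let $f^*\in\mathcal F_m$. We may assume $D_m\le n$, since otherwise $B+\Psi(B,D_m)\ge n$ and the bound is trivial.

**Lemma 7.** *The regret in Stage 1 is at most $8n\,\omega_s(D_m/n)+C\sqrt{Kn\log n}$.*

**Proof.** Let $\tau$ be the last round of Stage 1, and let $\sigma^2=\min_i\operatorname{Var}f^*(\alpha_i)$. The increments of $S_t$ are at most $4$, so $S_\tau\le10K\log n+4\le6D_m$. In this stage $A_t$ and $\hat\mu_{A_t,t}$ are fixed before $\alpha_t$ is drawn. Hence, by Lemma 2,
$$\mathbb ES_\tau=\mathbb E\sum_{t\le\tau}\big[(\hat\mu_{A_t,t}-r_{A_t,t})^2-(\hat r_{A_t,t}-r_{A_t,t})^2\big]\ge\sigma^2\,\mathbb E\tau-9D_m .$$
Thus $\sigma^2\le15D_m/\mathbb E\tau$.

Let arm $k$ attain $\sigma^2$, and put $h=|f^*-\mathbb Ef^*(\alpha_k)|$ and $\bar\mu_i=\mathbb Er_{i,1}$. Then
$$\mathbb E\max_ir_{i,1}-\max_i\bar\mu_i\le2\,\mathbb E\max_ih(\alpha_i)\le2\omega_s(\sigma^2).$$
The regret in Stage 1 is therefore at most
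$$2\,\omega_s(\sigma^2)\,\mathbb E\tau+\mathbb E\sum_{t\le\tau}\big(\max_i\bar\mu_i-\bar\mu_{A_t}\big).$$
By (4), the first term is at most $2\sqrt{15n\,\mathbb E\tau}\;\omega_s(D_m/n)\le8n\,\omega_s(D_m/n)$. UCB faces i.i.d. rewards with means $\bar\mu_i$, so the second term is at most its regret over $n$ rounds. Fact B.3 completes the proof. $\blacksquare$

Stage 2 starts afresh and the regret of each round is nonnegative. It is therefore enough to analyze Stage 2 when it runs for $n$ rounds. Write
$$\epsilon=D_m/n,\qquad \kappa=D_m/B,\qquad b=\min\{1,\kappa\},\qquad \bar\omega=\omega(\epsilon,b)+\sqrt{2\epsilon}.$$
The next lemma is the only point in the analysis of Stage 2 where $\nu$ enters.

**Lemma 8.** *In every round, Scout $m$ satisfies $\mathbb E_{t-1}u_t\le K\bar\omega\,(1+\mathbb E_{t-1}v_t/\epsilon)$.*

**Proof.** The function $H=\sqrt{V_t}$ is at most $1$ and is fixed before $\alpha_t$ is drawn. Put
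$$x_i=\sum_\theta q_\theta\big(h_{\theta,t}(\alpha_{i,t})-\gamma_{i,t}\big)_+ .$$
Then $u_t\le\sum_ix_i$, and the Cauchy–Schwarz inequality gives $x_i\le H(\alpha_{i,t})$.

If $H(\alpha_{i,t})^2\le2v_t$, then $x_i\le\sqrt{2v_t}$. Otherwise rule (8) gives
$$\kappa\gamma_{i,t}\ge H(\alpha_{i,t})^2-v_t>H(\alpha_{i,t})^2/2 .$$
Since $(h-\gamma)_+\le h^2/(4\gamma)$ for $\gamma>0$, we then have $x_i\le H(\alpha_{i,t})^2/(4\gamma_{i,t})\le\kappa$. In both cases,
$$x_i\le\min\{H(\alpha_{i,t}),b\}+\sqrt{2v_t}.$$

Let $\bar v=\mathbb E_{t-1}v_t$. Because $\min_iH(\alpha_{i,t})^2\le v_t$, the function $\min\{H,b\}$ is feasible in the definition of $\omega(\bar v,b)$. Hence
$$\mathbb E_{t-1}u_t\le K\big(\omega(\bar v,b)+\sqrt{2\bar v}\big)\le K\bar\omega\max\{1,\sqrt{\bar v/\epsilon}\},$$
where the last step uses (4). The claim follows. $\blacksquare$

Let $\theta^*=(\mu^\circ,f^*)$ and $u_t^*=u_{\theta^*,t}$.

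**Lemma 9.** *(i) Every scout $l\in[M]$ satisfies $\sum_t\gamma_{a_{l,t},t}\le12B$ on every sample path, whether or not $f^*\in\mathcal F_l$.*

*(ii) $\mathbb E\sum_tu_t^*\le CK^2n\bar\omega$.*

**Proof.** For $x,y\in[0,1]$,
$$e^{x-y}\le(1+2x)(1-y/2)\le1+2x-y/2. \tag{9}$$

**Step (i)** *(Cost of the nominations).* Consider Scout $l$ and a phase, finished or not, consisting of the rounds $\mathcal T$. The potential $\Phi=1+\sum_\theta W_\theta$ starts at $2$. By (9), round $t$ multiplies it by at most $1+2\eta u_t-v_t/2$. The counter never exceeds $\log n+1$. So after the last update of the phase,
$$0\le\log\Phi\le2\log n+\frac{D_l|\mathcal T|}{n}-\frac14\sum_{t\in\mathcal T}v_t. \tag{10}$$
A phase can end only if $2\eta n>\log n$, which requires $\eta>1/n$. There are thus at most $\log_2n+1\le2\log n$ phases. Summing (10) over them gives
$$\sum_tv_t\le16\log^2n+4D_l\le12D_l .$$
Comparing the nominee with $i_t$ in (8) gives $(D_l/B)\gamma_{a_{l,t},t}\le v_t$. This proves (i).

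**Step (ii)** *(The rate stops decreasing).* Now consider Scout $m$, and put $\eta^*=\epsilon/(32K\bar\omega)<\frac12$. If $\eta\le\eta^*$, then (9) and Lemma 8 give
$$\mathbb E_{t-1}e^{2\eta u_t-v_t/4}\le1+4\eta\,\mathbb E_{t-1}u_t-\tfrac18\mathbb E_{t-1}v_t\le1+\epsilon/8\le e^{\epsilon}.$$
So $e^Q$ is a supermartingale during such a phase. By Ville's inequality, the probability that the first such phase is reached and ends is at most $1/n$. Outside this event every rate exceeds $\eta^*/2$, so the sum of $1/\eta$ over the phases is at most $4/\eta^*$.

**Step (iii)** *(The true hypothesis).* Let $I=\sum_th_{\theta^*,t}(\alpha_{a_{m,t},t})^2$. The nominee is played with conditional probability at least $1/(2K)$, so Lemma 2 gives $\mathbb EI\le18KD_m$. In each phase, (10) and $W_{\theta^*}\le\Phi$ give
$$\eta\sum_{t\in\mathcal T}u_t^*\le\log|\Theta_m|+I+2\log n+D_m\le I+3D_m .$$
The exceptional event of Step (ii) contributes at most $1$ to $\mathbb E\sum_tu_t^*$. Therefore
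$$\mathbb E\sum_tu_t^*\le1+\frac4{\eta^*}(18K+3)D_m\le CK^2n\bar\omega.\qquad\blacksquare$$

**Lemma 10.** *The regret in Stage 2 is at most $36MB+CK^2n\bar\omega$.*

**Proof.** Put $e_{i,t}=r_{i,t}-\hat r_{i,t}$. Each of $a_{0,t}$ and $i_t$ is played with conditional probability at least $1/(2K)$. Lemma 2 and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_t\big(|e_{A_t,t}|+|e_{a_{0,t},t}|+|e_{i_t,t}|\big)\le C\sqrt{KnD_m}. \tag{11}$$
The payoffs of EXP4 lie in $[-3,2]$ and have conditional means $(e_{i,t}-\gamma_{i,t})/2$. It has at most $e^{D_m}$ experts. By Fact B.4 and (11), each expert, with recommendations $j_t$, satisfies
$$\mathbb E\sum_t(e_{j_t,t}-\gamma_{j_t,t})+\mathbb E\sum_t\gamma_{a_{0,t},t}\le C\sqrt{KnD_m}. \tag{12}$$
Taking $j_t=i_t$ and using (11) again, we get $\mathbb E\sum_t\gamma_{a_{0,t},t}\le C\sqrt{KnD_m}$.

Fix a round and suppress $t$. Its regret is
$$\max_ir_i-r_A=\max_i(e_i-3\gamma_i)+3\gamma_A-e_A .$$
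Put $d_i=\mu_i^\circ+\hat f^{\mu^\circ}(\alpha_i)-\hat r_i$ and $j=j^{\mu^\circ}$. The definition of $u^*$ gives $|e_i-d_i|\le u^*+\gamma_i+1/(2n)$ for every $i$. Using this twice, together with (7),
$$e_i-3\gamma_i\le d_i-2\gamma_i+u^*+\tfrac1{2n}\le d_j-2\gamma_j+u^*+\tfrac1{2n}\le e_j-\gamma_j+2u^*+\tfrac1n .$$
Also $\gamma_A\le\gamma_{a_0}+\sum_{l=1}^M\gamma_{a_l}$. Sum over the rounds and apply (11), (12) and Lemma 9. Since $\sqrt{nD_m}\le n\bar\omega$, the lemma follows. $\blacksquare$

**Proof of Part (b) of Theorem 3.** Add the bounds of Lemmas 7 and 10. We have $n\bar\omega=\Psi(B,D_m)+\sqrt{2nD_m}$. By (5), we also have $\sqrt{Kn\log n}\le\sqrt{nD_m}\le B+\Psi(B,D_m)$. $\blacksquare$

### 5.3 Lower bounds

Here $\nu$ is regular, rewards take the values $\pm1$, and $D\ge C_0\log(Kn)$ with $C_0$ large enough. Both parts of Theorem 4 rest on one lemma. It says that a perturbation with unknown signs is useless to the learner until its observed squared magnitude is of order $D$.

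Fix biases $\mu$ and a function $f_0$ with $|f_0|\le\frac14$ and $|\mu_i+f_0|\le\frac14$ for all $i$. Write $r^0_i=\mu_i+f_0(\alpha_i)$, and let $\mathbb E^0$ denote expectation under this instance. Given $p:\mathcal Z\to[0,\frac14]$ and $s:\mathcal Z\to\{\pm1\}$, put
$$G(s):=\mathbb E\Big[\max_i\big(r_i^0+s(\alpha_i)p(\alpha_i)\big)-\max_ir_i^0\Big].$$

**Lemma 11.** *Suppose that $G(s)+G(-s)\ge2v$ for all $s$, where $v\ge1/n$. Then there is a class $\mathcal F\ni f_0$ with $|\mathcal F|\le e^D$ and the following property. Every algorithm with $\mathbb E^0\sum_tp(Z_t)^2\le D/8$ has regret at least $nv/8$ on $(\mu,f)$ for some $f\in\mathcal F$.*

**Proof.** Let $N=\lfloor e^D\rfloor-1\ge e^D/2$. The finite measure $p^2d\lambda$ has no atoms, so repeated bisection gives sign functions $s_1,\dots,s_N$ that are orthogonal under it. Replacing $s_j$ by $-s_j$ where necessary, we may assume $G(s_j)\ge v$. Let $\mathcal F$ consist of $f_0$ and the functions $f_j=f_0+s_jp$.

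Let $J_t$ indicate the event $\sum_{k<t}p(Z_k)^2\le D/4$. Markov's inequality gives $\mathbb E^0J_t\ge\frac12$. Define
$$\zeta_t=\frac{g_t}{1+g_tr^0_{A_t,t}},\qquad \Lambda_{j,t}=\prod_{k\le t}\big(1+J_ks_j(Z_k)p(Z_k)\zeta_k\big),\qquad \bar\Lambda_t=\frac1N\sum_j\Lambda_{j,t}.$$
When $J_t=1$, the variable $\Lambda_{j,t-1}$ is the likelihood ratio of $f_j$ to $f_0$ over the first $t-1$ rounds.

Under $f_0$, given the past, $\alpha_t$ and $A_t$, the variable $\zeta_t$ has mean zero and variance $1/(1-(r^0_{A_t,t})^2)\le\frac{16}{15}$. Hence
$$\Lambda_{j,t}^2\exp\Big(-\tfrac{16}{15}\sum_{k\le t}J_kp(Z_k)^2\Big)$$
is a supermartingale. The sum in the exponent is at most $D/4+1/16$, so $\mathbb E^0\Lambda_{j,t}^2\le e^{D/3}$.

Put $Y_t=p(Z_t)\,N^{-1}\sum_j\Lambda_{j,t-1}s_j(Z_t)$. We bound the square at the chosen arm by the sum of the squares over all arms. Since $\alpha_t$ is independent of the past, orthogonality gives
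$$\mathbb E^0Y_t^2\le\mathbb E^0\!\int\Big(\frac1N\sum_j\Lambda_{j,t-1}s_j\Big)^2p^2\,d\lambda\le\frac{K}{16}\cdot\frac{e^{D/3}}N\le n^{-4}.$$
This step allows the arm to depend on the current contexts in any way.

The martingale $\bar\Lambda_t$ has increments $J_tY_t\zeta_t$. Thus $\mathbb E^0(\bar\Lambda_t-1)^2\le\frac{16}{15}n^{-3}\le\frac1{16}$, and so $\mathbb E^0[J_t\bar\Lambda_{t-1}]\ge\frac14$.

Under $f_j$, the regret of round $t$ is nonnegative and is at least
$$\Big[\max_i\big(r^0_{i,t}+s_j(\alpha_{i,t})p(\alpha_{i,t})\big)-\max_ir^0_{i,t}\Big]-s_j(Z_t)p(Z_t).$$
The bracket is independent of the past and has mean at least $v$. Multiply by $J_t$, change measure, and average over $j$. The average expected regret of round $t$ is then at least
$$v\,\mathbb E^0[J_t\bar\Lambda_{t-1}]-\mathbb E^0|Y_t|\ge v/4-n^{-2}\ge v/8.$$
Summing over $t$ proves the lemma. $\blacksquare$

By Lemma 13 in Appendix A, there is a set $U_0$ with $\mathbb P(\alpha_1\notin U_0,\ \alpha_2\in U_0)\ge\frac15$. Put $\epsilon=D/n$.

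**Proof of Part (a) of Theorem 4.** Call a triple $(i,U,x)$ admissible if $x\in(0,1]$ and $x^2P_i(U)\le\epsilon$. Define its score to be
$$x\,\mathbb P(\alpha_i\notin U\text{ and }\alpha_j\in U\text{ for some }j),$$
and let $S$ be the supremum of the scores. The triple $(1,U_0,\sqrt\epsilon)$ shows that $S\ge\sqrt\epsilon/5$.

If $\mathbb Eh(\alpha_i)^2\le\epsilon$, then $(i,\{h>x\},x)$ is admissible for every $x$. Therefore
$$\mathbb E\max_jh(\alpha_j)=\mathbb Eh(\alpha_i)+\int_0^1\mathbb P\big(h(\alpha_i)\le x<\max_jh(\alpha_j)\big)dx\le2\sqrt\epsilon+S\log\frac1{\sqrt\epsilon}\le6S\log n .$$
Thus $S\ge\omega_s(\epsilon)/(6\log n)$.

Choose an admissible $(i,U,x)$ with score at least $S/2$. Take $f_0=0$, $\mu_i=0$, $\mu_j=-x/8$ for $j\ne i$, and $p=(x/4)\mathbf 1_U$. On this simple instance the algorithm pulls arms other than $i$ at most $64KL/x^2$ times in expectation. Hence
$$\mathbb E^0\sum_tp(Z_t)^2\le\frac{x^2}{16}\Big(nP_i(U)+\frac{64KL}{x^2}\Big)\le\frac D8 .$$

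Using arm $i$ for both $s$ and $-s$ shows that the integrand of $G(s)+G(-s)$ is nonnegative. If $\alpha_i\notin U$ and $\alpha_j\in U$, then arm $j$ has mean $x/8$ under one of the two signs, while arm $i$ has mean $0$ under both. So we may take $v=S/32$. Then $nv\ge\sqrt{nD}/160\ge1$, and Lemma 11 gives the result. $\blacksquare$

**Proof of Part (b) of Theorem 4.** Let $b=\min\{1,D/B\}$ and $\sigma=\min\{b,\sqrt\epsilon\}$. For $h$ feasible in the definition of $\omega(\epsilon,b)$, write $h_{\max}=\max_ih(\alpha_i)$ and $h_{\min}=\min_ih(\alpha_i)$. Let $S$ be the supremum of $\mathbb E[h_{\max}-h_{\min}]$ over such $h$.

Every feasible $h$ has $\mathbb Eh_{\min}\le\sigma$, and the function $\sigma\mathbf 1_{U_0}$ shows that $S\ge\sigma/5$. So $\omega(\epsilon,b)\le S+\sigma\le6S$. Fix a feasible $h$ with $\mathbb E[h_{\max}-h_{\min}]\ge\omega(\epsilon,b)/7$.

Put $a=1/40$, and take
$$\mu=0,\qquad f_0=-\frac{a}{4b}h^2,\qquad p=ah .$$
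Under $f_0$, the regret of a round is $\frac a{4b}(h(Z_t)^2-h_{\min}^2)$. The learner therefore pays for all information beyond what it cannot avoid receiving. If its regret is at most $B$, then
$$\mathbb E^0\sum_tp(Z_t)^2\le a^2\Big(n\epsilon+\frac{4bB}a\Big)\le(a^2+4a)D\le\frac D8 .$$

One of $s$ and $-s$ is positive at the context attaining $h_{\max}$. Use that context for this sign, and the context attaining $h_{\min}$ for the other. Since $h\le b$,
$$G(s)+G(-s)\ge\mathbb E\Big[a(h_{\max}-h_{\min})-\frac a{4b}(h_{\max}^2-h_{\min}^2)\Big]\ge\frac a2\,\mathbb E[h_{\max}-h_{\min}].$$
So we may take $v=\omega(\epsilon,b)/1120$. Then $nv=\Psi(B,D)/1120\ge D/1120\ge1$, and Lemma 11 gives the result. $\blacksquare$

### 5.4 Regret under adversarial rewards

We may assume $B\le n$ and discard the classes with $D'_m>n$, since in the remaining cases the bound is trivial. Put
$$\epsilon_m=\frac{D'_m}n,\qquad b_m=\min\Big\{1,\frac{D'_m}B\Big\},\qquad \omega_m=\omega(\epsilon_m,b_m),\qquad \eta_m=\frac{\epsilon_m}{K\omega_m}.$$
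By (5), $\eta_m\le1$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\lambda)$. The context chosen by any randomized policy has a density with respect to $\lambda$ that takes values in $[0,1]$. We call this density the *propensity* of the policy.

**Lemma 12.** *Let $w$ be a propensity. Put $h_m=\eta_m/(w+\eta_m)$ and $\beta=\max_m(h_m-b_m)_+$. Then $\langle w,\beta\rangle\le MB/n$, and every propensity $w'$ satisfies $\langle w',h_m\rangle\le\omega_m+\langle w',\beta\rangle$.*

**Proof.** Let $\bar h=\min\{h_m,b_m\}$ and $x=\mathbb E\max_i\bar h(\alpha_i)$. Since $wh_m\le\eta_m$,
$$\mathbb E\min_i\bar h(\alpha_i)^2\le\langle w,\bar h^2\rangle\le\eta_m\!\int\bar h\,d\lambda\le\eta_mKx=\epsilon_m\,x/\omega_m .$$
By (4), $x\le\omega_m\max\{1,\sqrt{x/\omega_m}\}$, which forces $x\le\omega_m$. As $h_m\le\bar h+\beta$ and $\langle w',\bar h\rangle\le x$, the second claim follows.

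If $b_m=1$, then $(h_m-b_m)_+=0$. Otherwise,
$$\langle w,(h_m-b_m)_+\rangle\le\eta_m\lambda(h_m>b_m)\le\frac{\eta_m}{b_m}\int\bar h\,d\lambda\le\frac{\epsilon_m}{b_m}=\frac Bn .$$
Summing over $m$ proves the first claim. $\blacksquare$

**Proof of Theorem 5.** The experts are the pairs $e=(m,\pi)$ with $\pi\in\Pi_m$. Expert $e$ has initial weight $W_e=1/(M|\Pi_m|)$, and $w_e$ denotes the propensity of $\pi$.

In each round, follow an expert drawn with probability $p_e\propto\eta_mW_e$. Let $w=\sum_ep_ew_e$, and form $h_m$ and $\beta$ as in Lemma 12. Define
$$x_e=\langle w_e,\beta\rangle,\qquad \bar x=\langle w,\beta\rangle,\qquad c_e=\langle w_e+w,h_m\rangle,\qquad \hat y_e=\frac{w_e(Z_t)-w(Z_t)}{w(Z_t)+\eta_m}\,g_t .$$
Then update
$$W_e\leftarrow W_e(1+\eta_mY_e/36),\qquad\text{where }Y_e=\hat y_e-c_e+3(x_e-\bar x).$$
Here $x_e,\bar x\in[0,1]$, $c_e\in[0,2]$ and $\eta_m|\hat y_e|\le1$. Hence $\eta_m|Y_e|\le6$.

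The expected advantage of expert $e$ in this round is $y_e=\langle w_e-w,f_t\rangle$. Since $Z_t$ has density $w$, we have $\mathbb E_{t-1}\hat y_e=\langle w_e-w,(1-h_m)f_t\rangle$. Therefore
$$|\mathbb E_{t-1}\hat y_e-y_e|\le c_e,\qquad \eta_m\mathbb E_{t-1}\hat y_e^2\le\langle|w_e-w|,h_m\rangle\le c_e. \tag{13}$$
Because $\sum_ep_ey_e=0$ and $\sum_ep_ex_e=\bar x$, we get $\sum_ep_e\mathbb E_{t-1}Y_e\le0$. The total weight is thus a supermartingale that starts at no more than $1$. By Jensen's inequality, each final weight satisfies $\mathbb E\log W_e\le0$. Using $\log(1+z)\ge z-z^2$ for $|z|\le\frac16$, we obtain
$$\mathbb E\sum_tY_e\le\frac{36D'_m}{\eta_m}+\frac{\eta_m}{36}\,\mathbb E\sum_tY_e^2 .$$

From (13) and the ranges above,
$$\eta_m\mathbb E_{t-1}Y_e^2\le9c_e+27(x_e+\bar x),\qquad y_e\le\mathbb E_{t-1}Y_e+2c_e-3x_e+3\bar x .$$
Lemma 12 gives $c_e\le2\omega_m+x_e+\bar x$. When these bounds are combined, the terms in $x_e$ cancel, leaving
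$$\mathbb E\sum_ty_e\le36Kn\omega_m+\mathbb E\sum_t\Big(\frac92\omega_m+6\bar x\Big)\le39K\,\Psi(B,D'_m)+6MB.\qquad\blacksquare$$

## 6 Discussion

For each regular context distribution, the moduli $\omega$ and $\omega_s$ determine the worst-case price of model selection among general classes. Several questions remain.

- Theorem 4 concerns the hardest class of a given size. Structured classes can be easier, as the linear result of [CMB20] shows. We do not have a frontier for each individual class.
- NEST enumerates the classes and a grid of biases. It would be useful to attain the same frontier with a regression oracle.
- We have not optimized the dependence on $K$ and $M$, and Theorem 4(a) leaves a logarithmic gap.
- Theorem 5 uses $\nu$ to compute propensities. How much must be known about $\nu$ when no model is correct?

# Appendix

## A Omitted Proof Details

**Proof of Lemma 2.** Write $r_t=r_{A_t,t}$ and $r_t^\circ=\mu^\circ_{A_t}+f^*(Z_t)$. For any forecast $y_t$ made before the reward is seen, the conditional mean of $(y_t-g_t)^2-(r_t^\circ-g_t)^2$ is
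$$(y_t-r_t)^2-(r_t^\circ-r_t)^2=(y_t-r_t^\circ)^2+2(y_t-r_t^\circ)(r_t^\circ-r_t).$$
The pair $(\mu^\circ,f^*)$ has prior mass at least $e^{-D_m}$, and so does $f^*$ given $\mu^\circ$. Apply Fact B.1 at time $\tau$ and take expectations, recalling that $|r_t^\circ-r_t|\le1/(2n)$.

For $y_t=\hat r_{A_t,t}$, use the left side of the display. For $y_t=\mu^\circ_{A_t}+\hat f_t^{\mu^\circ}(Z_t)$, use the right side together with $|y_t-r_t^\circ|\le1$. In both cases the required expectation is at most $8D_m+1\le9D_m$. $\blacksquare$

The next lemma says that every regular distribution can imitate independent uniform contexts.

**Lemma 13.** *Let $\nu$ be regular, let $F:[0,1]^K\to\mathbb R^2$ be bounded, and let $\delta>0$. There is a map $\ell:\mathcal Z\to[0,1]$ with*
$$\Big\|\mathbb EF\big(\ell(\alpha_1),\dots,\ell(\alpha_K)\big)-\int_{[0,1]^K}F\Big\|\le\delta .$$
*In particular, some set $U_0$ has $\mathbb P(\alpha_1\notin U_0,\ \alpha_2\in U_0)\ge\frac15$.*

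**Proof.** Identify $\mathcal Z$ with a Borel subset of $[0,1]$. Divide $[0,1]$ into $k$ equal intervals, and let $\ell$ take an independent uniform value on each. Let $X_k$ be the expectation over $\alpha$ in the statement, viewed as a function of the random map $\ell$.

By regularity, the $2K$ contexts in two independent draws from $\nu$ are almost surely distinct. They therefore lie in distinct intervals with probability tending to one. Hence, in each coordinate, $\mathbb EX_k\to\int F$ and $\mathbb EX_k^2\to(\int F)^2$. So $X_k\to\int F$ in probability, and a suitable $\ell$ exists.

For the last claim, apply this to the indicator of $\{y_1>\frac12\ge y_2\}$ and take $U_0=\{\ell\le\frac12\}$. $\blacksquare$

**Proof of Proposition 1.** (a) Apply Lemma 13 to $F(y)=(\max_ih(y_i),\min_ih(y_i)^2)$, use (4), and let $\delta\to0$. This reduces the claim to independent uniform contexts on $[0,1]$.

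For $K\ge3$, take $h=\mathbf 1_{[0,\epsilon^{1/K}]}$. For $K=2$, choose $s\in(0,1]$ with $s^2\log(e/s^2)=\epsilon$, and take $h(z)=\min\{1,s/z\}$. Then
$$\mathbb E\min_ih(\alpha_i)^2=\int_0^12x\min\{1,s/x\}^2dx=\epsilon .$$
Since $s^2\le\epsilon$,
$$\mathbb Eh(\alpha_1)=s\log(e/s)\ge\tfrac12\sqrt{\epsilon\log(e/s^2)}\ge\tfrac12\phi_2(\epsilon).$$

(b) For a feasible $h$, let $p(x)=\mathbb P(h(\alpha_1)>x)$. Then $\mathbb E\max_ih(\alpha_i)\le K\int_0^1p$. Jensen's inequality over the latent variable gives $\mathbb P(\min_ih(\alpha_i)>x)\ge p(x)^K$, so $\int_0^1x\,p(x)^Kdx\le\epsilon/2$. For $K\ge3$, Hölder's inequality gives
$$\int_0^1p\le(\epsilon/2)^{1/K}\Big(\int_0^1x^{-1/(K-1)}dx\Big)^{1-1/K}\le2\epsilon^{1/K}.$$
For $K=2$, split the integral at $\sqrt\epsilon$ and apply the Cauchy–Schwarz inequality to the upper part:
$$\int_0^1p\le\sqrt\epsilon+\tfrac12\sqrt{\epsilon\log(1/\epsilon)}\le2\phi_2(\epsilon).$$

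(c) If $\int h^2dP_i\le\epsilon$, the Cauchy–Schwarz inequality gives $\int h\,dP_j\le\sqrt{\chi\epsilon}$ for every $j$. Sum over $j$.

(d) Take $h=\mathbf 1_U$, where $P_i(U)=0$ and $P_j(U)=1$. $\blacksquare$

## B Concentration Inequalities and Technical Results

**Fact B.1** (Exponential weights [CL06, Section 3.3]). Let the outcomes and the forecasts of finitely many experts lie in $[-1,1]$. Weight expert $e$ by $\rho(e)\exp(-L_e/8)$, where $\rho$ is a prior and $L_e$ is its past square loss. At every time and for every $e$, the weighted mean forecast has cumulative square loss at most $L_e+8\log(1/\rho(e))$. This follows from the concavity of $y\mapsto e^{-(y-g)^2/8}$ on $[-1,1]$.

**Fact B.2** (Hoeffding's lemma and Ville's inequality). A centered random variable $\zeta$ with range of length at most $2$ satisfies $\mathbb Ee^{d\zeta}\le e^{d^2/2}$ for all real $d$. A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

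**Fact B.3** (UCB [ACF02, BC12]). For i.i.d. rewards in $[-1,1]$, the expected regret of UCB is at most $C\log n\sum_{i:\Delta_i>0}1/\Delta_i$. It is also at most $C\sqrt{Kn\log n}$.

**Fact B.4** (EXP4 [ACFS02], [BC12, Section 4.2]). Suppose $N$ experts recommend arms and the payoffs lie in an interval of length $a$. Recommendations and payoffs may depend on the past and on outside randomness, but not on the current draw of EXP4. The expected total payoff of EXP4 falls short of that of any fixed expert by at most $a\sqrt{2nK\log N}$.
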